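# MINIMAX ESTIMATION OF THE ENTIRE RESPONSE DISTRIBUTION OF A LONG TEST, WITH AND WITHOUT A LATENT TRAIT

Claude

*Autonomous unpublished manuscript*

Estimation of the joint distribution of $n$ binary item responses from $J$ randomly sampled examinees is studied under Kullback–Leibler loss. Over monotone unidimensional item response models the minimax risk is of order $nJ^{-2/3}$ for $J\le n^3$, and uniformly consistent estimation is possible if and only if $J/n^{3/2}\to\infty$. The latent variable is then dropped, and only the manifest inequalities of conditional association are assumed. The same estimator has risk $O(nJ^{-2/3}+\log^5 n)$. This is optimal up to a constant for $J\le n^{3/2}/\log^{15/2}n$, and up to logarithmic factors for every polynomial sample size. The main step is a structure theorem: every conditionally associated distribution of $n$ binary items is within divergence $O(\log^5 n)$, in total over the whole test, of a monotone unidimensional model. Under total positivity alone, the risk remains $n^{1-o(1)}$ at every polynomial sample size.

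Key words: conditional association, large sample theory, local independence, manifest distribution, minimax risk, nonparametric item response theory.

## Introduction

Nonparametric item response theory (IRT) dispenses with logistic and normal ogive curves, but it still assumes that one latent ability explains all dependence among the items (Mokken, 1971; Ramsay, 1991). Under this assumption and some regularity conditions, Douglas (1997) proved that kernel smoothed item characteristic curves (ICCs) and ordinal ability estimates are jointly consistent. His sample size $J$ lies between a multiple of $n^{3/2}$ and a power of the test length $n$. He closed with two concerns. One was how many examinees are really needed. The other was that the whole theory depends on unidimensionality and local independence, which refer to a variable that nobody observes. This paper treats the two together. It asks how many examinees it takes to recover the joint distribution of all $n$ responses, and how much of the attainable accuracy is owed to the latent variable assumption.

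Let $Y=(Y_1,\ldots,Y_n)$ be the binary responses of a random examinee, and let $P$ be their *manifest distribution*. A unidimensional, locally independent model with ICCs $p=(p_1,\ldots,p_n)$ has manifest distribution

$$Q_p(y)=\int_0^1\prod_{i=1}^n p_i(\theta)^{y_i}\{1-p_i(\theta)\}^{1-y_i}\,d\theta. \tag{1}$$

It is called a *monotone model* if every $p_i$ is nondecreasing. An estimate $\hat P$ will be judged by

$$\mathrm{KL}(P\|\hat P)=\sum_y P(y)\log\frac{P(y)}{\hat P(y)}. \tag{2}$$

This asks much more than accuracy of each ICC, because small errors accumulate in the product in (1). It is the relevant criterion when a calibrated test is used through whole response patterns. If (2) tends to zero, then the distribution of every statistic of one examinee's responses, such as a person fit index, is estimated consistently.

Monotone models have an observable property called *conditional association* (Rosenbaum, 1984; Holland & Rosenbaum, 1986). For every set $A$ of items, all nondecreasing functions $f$ and $g$, and every event $E$ of positive probability determined by the items outside $A$,

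$$\mathrm{Cov}\{f(Y_A),g(Y_A)\mid E\}\ge0. \tag{3}$$

We show that the exponent $3/2$ in Douglas's sample size condition marks a boundary in two senses. A monotone model can be recovered consistently exactly when $J/n^{3/2}\to\infty$. Also, until $J$ comes within a logarithmic factor of $n^{3/2}$, assuming such a model improves the minimax risk by at most a constant factor over assuming (3) alone. The reason is that (3) places the entire distribution within divergence $O(\log^5n)$ of a monotone model.

An example shows what this bound excludes. Take two blocks of $m$ items, let the responses within each block be identical, and let the two blocks be independent fair coins. In a monotone model, $p_i(\theta)\{1-p_i(\theta')\}\le1/4$ for $\theta\le\theta'$. The probabilities of the two patterns on which the blocks disagree therefore have product at most $4^{-m}$, and the divergence from every monotone model is at least $(m/4-1)\log4$. Now take $m$ near $\sqrt n$ and fill out the test with independent items. Altering a fraction $O(n^{-1/2})$ of the responses produces a monotone model, yet the divergence is of order at least $\sqrt n$. Thus closeness on a per item basis would not give our results. The proof has to show that (3) leaves almost no unexplained dependence anywhere in the test.

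The closest earlier work is that of Junker and Ellis (1997) and Ellis and Junker (1997), following Junker (1993). They characterized monotone models with a consistently estimable trait, for infinite item sequences, by conditional association together with a second condition, vanishing conditional dependence. Our structure theorem has no second condition and applies at each finite length. It resembles the finite de Finetti theorem of Diaconis and Freedman (1980), with (3) in place of exchangeability. Douglas (2001) and He (2023) established asymptotic identifiability of the ICCs within model (1). Flammarion, Mao, and Rigollet (2019) obtained rates for a matrix with monotone columns and permuted rows. The isotonic rate $J^{-2/3}$ appears there too, but the errors are assumed independent and the target is the matrix of means.

Several tools are borrowed. The estimator is the averaged Bayes predictor studied by Yang and Barron (1999). Conditioning on random coordinates to reduce dependence is used by Raghavendra and Tan (2012) and Austin (2020), among others. Lemma 7 uses recursive pivoting in the spirit of Ailon, Charikar, and Newman (2008), and the lower bounds are variants of Assouad's method (Tsybakov, 2009).

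The next section gives the framework and notation, and the third describes the estimator. The fourth states the assumptions and theorems, which are discussed in the fifth. Complete proofs are in the appendix.

## Triangular Sequence of Response Distributions and Notation

For each $n\ge2$ there is a test with manifest distribution $P$ on $\{0,1\}^n$, and $J=J_n$ independent patterns $Y^{(1)},\ldots,Y^{(J)}$ are drawn from it. As in Douglas (1997), tests of different lengths need not share any items. There is consequently no infinite item sequence from which a latent trait could be defined as a limit.

*Notation:*

1. $L=\log n$. Logarithms are natural unless a base is shown.
2. $C$ and $c$ are positive absolute constants that may change between occurrences. $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
3. $Y_A$ is the vector of responses to the items in $A$, and $P_A$ is its distribution.
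4. $\Pi_x$ is the distribution of independent binary responses with mean vector $x$.
5. $H$ is entropy, TV is total variation distance, and $\mathrm{kl}(u\|v)$ is the divergence between Bernoulli distributions with means $u$ and $v$.
6. $\varphi(u)=\arcsin\sqrt u$ and $d(u,v)=\{\varphi(u)-\varphi(v)\}^2$.
7. $D^+(x,y)=\sum_{i:x_i>y_i}d(x_i,y_i)$ and $D(x,y)=D^+(x,y)+D^+(y,x)$. Thus $D$ is squared Euclidean distance in the coordinates $\varphi(x_i)$.
8. $\Gamma(x,y)=\min\{D^+(x,y),D^+(y,x)\}$ measures how far $x$ and $y$ are from being ordered coordinatewise.
9. A *chain* is a family of vectors any two of which are ordered coordinatewise.
10. $R(\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}E\,\mathrm{KL}(P\|\hat P)$ is the minimax risk over a class $\mathcal P$ with $J$ examinees.

## Estimation of the Manifest Distribution

One estimator is used throughout. It depends only on $n$, $J$, and the data, and it is constructed in four steps.

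*Step 1.* Put $\varepsilon=J^{-1/3}$. Choose at most $\exp(C/\varepsilon)$ pairs of functions $l\le u$ on $(0,1)$, each with $\int(u-l)^2\le\varepsilon^2$, such that every nondecreasing function from $(0,1)$ to $[0,\pi/2]$ lies between the members of some pair. Such *brackets* exist by Theorem 2.7.5 of van der Vaart and Wellner (1996). Their values may be taken in $[0,\pi/2]$.

*Step 2.* Represent each bracket by the curve

$$q=\sin^2\{\mathrm{median}(l,\pi/4,u)\},$$

and add the constant curve $1/2$ to the list. For every nondecreasing ICC $p_i$, the list then contains a curve $q_i$ such that

$$q_i(\theta)\text{ lies between }p_i(\theta)\text{ and }1/2,\qquad \int_0^1 d(p_i,q_i)\,d\theta\le\varepsilon^2. \tag{4}$$

Rounding toward $1/2$ protects against the large loss incurred by underestimating a small probability.

*Step 3.* Let $\mathcal Q$ be the set of distributions (1) whose $n$ curves all come from the list. Then $\log|\mathcal Q|\lesssim nJ^{1/3}$.

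*Step 4.* Compute

$$\hat P_t=\frac{\sum_{Q\in\mathcal Q}\{\prod_{k\le t}Q(Y^{(k)})\}\,Q}{\sum_{Q\in\mathcal Q}\prod_{k\le t}Q(Y^{(k)})},\qquad \hat P=\frac1{J+1}\sum_{t=0}^J\hat P_t. \tag{5}$$

## Large Sample, Long Test Theory

Four alternative assumptions are compared, from the strongest to the weakest.

*Assumptions:*

**B1.** *Smooth monotone model* (class $\mathcal S_n$). $P$ has the form (1), with continuously differentiable ICCs satisfying $1/4\le p_i\le3/4$ and $1/4\le p_i'\le3/4$. These models meet all of the conditions that Douglas (1997) places on a test. The class is deliberately narrow, since it is used to show that the lower bounds hold even for well behaved items.

**B2.** *Monotone model* (class $\mathcal M_n$). $P$ has the form (1) with nondecreasing ICCs. The curves may jump, be flat, or reach 0 and 1. The uniform distribution of ability is only a choice of scale.

**B3.** *Conditional association* (class $\mathcal C_n$). $P$ satisfies (3). No latent variable is postulated, and nothing is assumed about the score distribution or the positivity of pattern probabilities.

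**B4.** *Multivariate total positivity of order two*, or MTP$_2$ (class $\mathcal T_n$). For all patterns, $P(y\vee y')P(y\wedge y')\ge P(y)P(y')$. This is a weaker manifest consequence of B2 (Holland & Rosenbaum, 1986), for which likelihood ratio tests are available (Bartolucci & Forcina, 2000).

### Approximation by a Monotone Model

The first theorem is the central one. It involves no sampling.

**Theorem 1.** (a) For every $P\in\mathcal C_n$ there is $Q\in\mathcal M_n$ with

$$\mathrm{KL}(P\|Q)\le C\log^5n.$$

For the same $Q$ and every $k\le n$, the average of $\mathrm{KL}(P_A\|Q_A)$ over sets $A$ of $k$ items is at most $C(k/n)\log^5n$.

(b) For all sufficiently large $n$ there is $P\in\mathcal C_n$ with $\mathrm{TV}(P,Q)\ge c$ for every $Q\in\mathcal M_n$.

By part (a), the full response distribution of a typical subtest of $o(n/\log^5n)$ items approaches that of a monotone model in total variation. By part (b), this can fail for the whole test.

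The proof of (a) has three stages. First, (3) forces the predictions of one group of items from the others to be nearly ordered, so they can be summarized by a label with polynomially many values. This gives a recursion for conditional entropies, whose solution shows that polynomially many classes leave only $O(\log^3n)$ residual dependence. Second, (3) is applied across a random split of the test to show that the class means are nearly ordered. Third, the class means are moved onto an exact chain.

### Convergence of the Estimated Distribution

**Theorem 2.** For all $n\ge2$ and $J\ge1$, the estimator (5) satisfies

$$E\,\mathrm{KL}(P\|\hat P)\le\begin{cases}CnJ^{-2/3}&\text{if }P\in\mathcal M_n,\\ C(nJ^{-2/3}+\log^5n)&\text{if }P\in\mathcal C_n.\end{cases}$$

The first bound follows from standard entropy methods. The second rests on the construction behind Theorem 1. The next theorem limits what any estimator can achieve.

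**Theorem 3.** For all $n\ge2$ and $J\ge1$,

(a) $R(\mathcal S_n)\ge c\min\{nJ^{-2/3},\,n^{3/2}/J\}$,

(b) $R(\mathcal M_n)\ge c\min\{nJ^{-2/3},\,n^2/J\}$.

If $2\le J\le\exp(cn^{1/3})$, then also

(c) $R(\mathcal C_n)\ge c/\log^6J$,

(d) $R(\mathcal T_n)\ge cn/\log^3J$.

These bounds lead to the sample size needed for recovery of a monotone model.

**Theorem 4.** An estimator whose expected loss tends to zero uniformly over $\mathcal M_n$ exists if and only if $J_n/n^{3/2}\to\infty$. This holds for both Kullback–Leibler and total variation loss, and it remains true with $\mathcal S_n$ in place of $\mathcal M_n$.

The proofs of Theorems 1 through 4 are in the appendix. The comparison of the four assumptions can now be stated.

**Theorem 5.** If $n\ge3$ and $J\le n^{3/2}/\log^{15/2}n$, then

$$R(\mathcal S_n)\asymp R(\mathcal M_n)\asymp R(\mathcal C_n)\asymp nJ^{-2/3}.$$

For $\mathcal M_n$ this rate continues to hold for all $J\le n^3$. If $J=\lceil n^\beta\rceil$ for a fixed $\beta>0$, then as $n\to\infty$,

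$$R(\mathcal C_n)=n^{\max(1-2\beta/3,\,0)+o(1)},\qquad R(\mathcal T_n)=n^{1-o(1)}.$$

Theorem 5 follows from Theorems 2 and 3, the inclusions $\mathcal S_n\subset\mathcal M_n\subset\mathcal C_n$, and the fact that the uniform distribution has loss at most $n\log2$. The factors $n^{o(1)}$ are bounded above and below by powers of $\log n$.

## Discussion

Theorem 5 measures what unidimensionality and local independence contribute to estimation of the manifest distribution. With somewhat fewer than $n^{3/2}$ examinees, they add nothing to the minimax rate beyond their observable consequence (3), and neither does the smoothness in B1. Past $n^{3/2}$ the assumptions separate. The risk over monotone models keeps falling at a polynomial rate, while the risk over conditionally associated distributions stays between powers of $\log n$ for polynomial sample sizes.

Conditional association and total positivity are often listed together as checks on a monotone model, but they differ greatly in strength. A test satisfying the first is described by a monotone model up to an excess logarithmic prediction loss of $O(n^{-1}\log^5n)$ per item. For the second, no polynomial number of examinees improves the worst case loss of uniform guessing by more than a power of $\log n$.

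The results have several limits. They concern binary items, and the upper bounds do not cover the nonmonotone ICCs that Douglas (1997) allows. The constants are too large to prescribe a sample size for a particular test. The estimator (5) is a mixture of exponentially many IRT models, so it shows what is statistically attainable and is not a practical algorithm. Condition (3) consists of a very large number of inequalities, and no method for checking all of them is offered here.

Finally, the logarithmic factors are not determined. Theorem 1 places the worst case divergence from a monotone model between a constant and $C\log^5n$. Theorems 2 and 3 also leave open whether $R(\mathcal C_n)$ can tend slowly to zero at polynomial sample sizes.

## Appendix

We use Hoeffding's and Bernstein's inequalities and the following standard facts (see Tsybakov, 2009, chap. 2):

$$\sum_y\{\sqrt{P(y)}-\sqrt{Q(y)}\}^2\le\mathrm{KL}(P\|Q),\qquad 2\,\mathrm{TV}^2\le\mathrm{KL},\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}. \tag{6}$$

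For Bernoulli distributions with means $u$ and $v$, the sum on the left is $4\sin^2\{\sqrt{d(u,v)}/2\}\asymp d(u,v)$. Applying the data processing inequality to the indicator of an event $E$ gives

$$P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P\|Q)+\log2. \tag{7}$$

When $f$ and $g$ are binary and $\pi_{ab}=P(f=a,g=b,E)$, condition (3) reads

$$\pi_{10}\pi_{01}\le\pi_{11}\pi_{00}. \tag{8}$$

For $n<8$, the uniform distribution, which belongs to both $\mathcal M_n$ and $\mathcal Q$, gives the approximations needed for $\mathcal C_n$. In Lemmas 2 through 7 we therefore assume $n\ge8$ and $P\in\mathcal C_n$. To *clip* a vector is to move each coordinate to the nearest point of $[1/n,1-1/n]$. Clipping preserves order and moves a vector by at most $\pi^2/4$ in $D$.

**Lemma 1.** Let $q$ lie between $p$ and $1/2$. Then $\mathrm{kl}(p\|q)\lesssim d(p,q)$. If also $1/n\le p\le1-1/n$, then for every $x\in[0,1]$,

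$$\mathrm{kl}(x\|q)\lesssim d(p,q)+L\,d(x,p).$$

*Proof.* Let $x',p',q'$ be the probabilities of one outcome under the three means. Then $p'\le2q'$. The divergence is the sum over the two outcomes of $x'\log(x'/q')-x'+q'$. If $x'\le8q'$, this term is at most $C(\sqrt{x'}-\sqrt{q'})^2\lesssim d(x,p)+d(p,q)$. This is the only case that arises when $x=p$. Otherwise $x'>4p'$, and since $q'\ge1/n$ the term is at most $Lx'\le4L(\sqrt{x'}-\sqrt{p'})^2$. □

Let $B$ be a set of items and $T$ its complement. For a pattern $z$ on $B$ with positive probability, put $u(z)=E[Y_T\mid Y_B=z]$. Let $I_{ij}(z)$ be the mutual information of $Y_i$ and $Y_j$ given $Y_B=z$, and define

$$r(z)^2=\sum_{i,j\in T,\ i\ne j}I_{ij}(z).$$

The next lemma bounds $\Gamma$ by the square root of this sum. The square root is what makes the later recursion effective.

**Lemma 2.** If $1/2\le P_B(z)/P_B(z')\le2$, then $\Gamma(u(z),u(z'))\lesssim r(z)+r(z')$.

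*Proof.* Write $u=u(z)$ and $u'=u(z')$. Fix $i,j\in T$ with $u_i>u_i'$ and $u_j<u_j'$. Let $E=\{Y_B\in\{z,z'\}\}$ and $w=P(Y_B=z\mid E)\in[1/3,2/3]$. Let $\pi$ be the distribution of $(Y_i,Y_j)$ given $E$, and put

$$\nu=w\Pi_{(u_i,u_j)}+(1-w)\Pi_{(u_i',u_j')}.$$

By (6) and joint convexity of the divergence, $\|\sqrt\pi-\sqrt\nu\|^2\le I_{ij}(z)+I_{ij}(z')$.

The quantity $\Phi(\pi)=\sqrt{\pi_{10}\pi_{01}}-\sqrt{\pi_{11}\pi_{00}}$ is a 1-Lipschitz function of $\sqrt\pi$ on the unit ball, and $\Phi(\pi)\le0$ by (8). Hence $\Phi(\nu)\le\{I_{ij}(z)+I_{ij}(z')\}^{1/2}$.

On the other hand,

$$\nu_{10}\nu_{01}-\nu_{11}\nu_{00}=w(1-w)(u_i-u_i')(u_j'-u_j)>0,$$

while $\nu_{10}\le u_i(1-u_j)$ and $\nu_{01}\le(1-u_i')u_j'$. Therefore

$$\Phi(\nu)\ge\frac19\cdot\frac{u_i-u_i'}{\sqrt{u_i(1-u_i')}}\cdot\frac{u_j'-u_j}{\sqrt{u_j'(1-u_j)}}.$$

For $0\le b<a\le\pi/2$ we have $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ and $\sin(a+b)\ge\sin a\cos b$. The two fractions are thus at least $(2/\pi)\sqrt{d(u_i,u_i')}$ and $(2/\pi)\sqrt{d(u_j,u_j')}$. It follows that

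$$d(u_i,u_i')\,d(u_j,u_j')\lesssim I_{ij}(z)+I_{ij}(z').$$

Summing over all such $i$ and $j$ gives $D^+(u,u')D^+(u',u)\lesssim r(z)^2+r(z')^2$. □

**Lemma 3.** Let $\mathcal X$ be a finite subset of $[0,1]^m$ with $m\le n$. Suppose that $\rho\ge1$ and $\Gamma(x,y)\le\rho$ for all $x,y\in\mathcal X$. Then $\mathcal X$ has a subset of at most $n^2$ points such that every point of $\mathcal X$ is within $64\rho$ of one of them in $D$.

*Proof.* Work in the coordinates $\varphi(x_i)$, and take a maximal subset with pairwise Euclidean distances greater than $8\sqrt\rho$. It suffices to bound its size $N$.

Write $x\prec y$ if $\|(x-y)_+\|\le\sqrt\rho$. For distinct points of the subset, exactly one of $x\prec y$ and $y\prec x$ holds. A cycle $x\prec y\prec z\prec x$ would give $\|x-z\|^2\le5\rho$, so the points can be listed in a linear order $x^1\prec\cdots\prec x^N$.

For $a<b<e$, put $s=x^b-x^a$ and $t=x^e-x^b$. Their negative parts have norm at most $\sqrt\rho$, so

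$$\langle s,t\rangle\ge-\sqrt\rho\,(\|s\|+\|t\|)\ge-(\|s\|^2+\|t\|^2)/8.$$

Hence $\|s+t\|^2\ge\frac34(\|s\|^2+\|t\|^2)$. By induction, points $2^k$ places apart have squared distance at least $64(3/2)^k$. All squared distances are at most $n\pi^2/4$. Thus $2^k<N$ implies $2^k\le(3/2)^{2k}\le(n/25)^2$, and so $N\le n^2$. □

**Lemma 4.** There is a function $t_B$ of $Y_B$ with at most $3n^4$ values such that

$$\sum_{i\in T}H(Y_i\mid t_B)\le\sum_{i\in T}H(Y_i\mid Y_B)+CL\{1+E\,r(Y_B)\}.$$

*Proof.* The patterns with $P_B(z)\le4^{-n}$ have total probability at most $2^{-n}$. Assign them the center $(1/2,\ldots,1/2)$.

Group the other patterns by the interval $(2^{-k-1},2^{-k}]$ containing $P_B(z)$ and by $\lfloor r(z)\rfloor$. Since $r(z)<n$, there are at most $2n^2$ groups. By Lemmas 2 and 3, each group has at most $n^2$ centers such that every $u(z)$ in the group is within $C\{1+r(z)\}$ of a center in $D$. Assign $z$ to such a center.

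Let $t_B$ be the assigned center after clipping. Then $E\,D(u(Y_B),t_B)\lesssim1+E\,r(Y_B)$. The entropy $H(Y_i\mid t_B)$ is at most the expected logarithmic loss of the prediction $(t_B)_i$, and that loss equals $H(Y_i\mid Y_B)+E\,\mathrm{kl}(u_i(Y_B)\|(t_B)_i)$. Apply Lemma 1 with $q=p=(t_B)_i$ and sum over $i$. □

**Lemma 5.** There is a function $\tau$ of $Y$ with at most $9n^8$ values such that

$$\sum_{i=1}^nH(Y_i\mid\tau)-H(Y\mid\tau)\lesssim L^3.$$

*Proof.* For $0\le k<n$, let $h_k$ be the average of $H(Y_i\mid Y_B)$ over $|B|=k$ and $i\notin B$. The sequence $h_k$ is nonincreasing. By the chain rule, the average entropy of $m$ items is $h_0+\cdots+h_{m-1}$.

If $m=n-k\ge2$, the average of $E\,r(Y_B)^2$ over $|B|=k$ is $m(m-1)(h_k-h_{k+1})$. Lemma 4 and Jensen's inequality give

$$\operatorname*{avg}_{|B|=k}\ \sum_{i\in T}H(Y_i\mid t_B)\le mh_k+CL\{1+m\sqrt{h_k-h_{k+1}}\}. \tag{9}$$

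Also $H(Y_T)\le\log(3n^4)+\sum_{i\in T}H(Y_i\mid t_B)$, and the average of $H(Y_T)$ is at least $mh_{m-1}$.

Put $\gamma_m=h_{m-1}-h_{n-m}$ for $1\le m\le n/2$. Since $h_{n-m}-h_{n-m+1}\le\gamma_{m-1}-\gamma_m$, we obtain, with $\kappa=CL\ge1$,

$$\gamma_m\le\kappa\left(\frac1m+\sqrt{\gamma_{m-1}-\gamma_m}\right),\qquad2\le m\le n/2. \tag{10}$$

We claim that

$$\gamma_m\le4\kappa^2/m. \tag{11}$$

This holds at $m=1$ because $\gamma_1\le\log2$. If it held at $m-1$ and failed at $m$, then $\gamma_{m-1}-\gamma_m<8\kappa^2/m^2$. Inequality (10) would then give $\gamma_m\le(\kappa+\sqrt8\,\kappa^2)/m<4\kappa^2/m$, a contradiction.

Let $a=\lceil n/4\rceil$. Choose $k$ uniformly from $\{a,\ldots,n-a\}$, and then $B$ uniformly among sets of size $k$. The sets $B$ and $T$ have the same distribution. By (11),

$$E(h_k-h_{k+1})=\frac{h_a-h_{n-a+1}}{n-2a+1}\le\frac{\gamma_{a-1}}{n-2a+1}\lesssim\frac{L^2}{n^2}.$$

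Apply (9) to both $B$ and $T$, using $h_k\le h_a$ and $E(n-k)=n/2$. For some $B$, the label $\tau=(t_B,t_T)$ then satisfies

$$\sum_{i=1}^nH(Y_i\mid\tau)\le nh_a+CL^2.$$

A second use of (11) gives

$$nh_a-H(Y)=\sum_{m=1}^n(h_a-h_{n-m})\le\sum_{m=1}^a\gamma_m+n\gamma_a\lesssim L^3.$$

The lemma follows because $H(Y\mid\tau)\ge H(Y)-\log(9n^8)$. □

For each value $a$ of $\tau$ with probability $\mu_a>0$, let $P^a$ be the distribution of $Y$ given $\tau=a$. Let $x^a$ be its mean, and put $K_a=\mathrm{KL}(P^a\|\Pi_{x^a})$. Lemma 5 says that

$$\sum_a\mu_aK_a\lesssim L^3. \tag{12}$$

Call class $a$ *large* if $\mu_a\ge n^{-10}$. The classes depend on all of the items, so (3) cannot be applied to them directly. A random split removes this obstacle.

**Lemma 6.** If $a$ and $b$ are large, then $\Gamma(x^a,x^b)\lesssim K_a+K_b+L$.

*Proof.* Let $I_1=\{i:x_i^a>x_i^b\}$ and $I_2=\{i:x_i^a<x_i^b\}$. For $i\in I_1\cup I_2$, let $\alpha_i$ and $\beta_i$ be the Bernoulli probability functions with means $x_i^a$ and $x_i^b$. Define

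$$\ell_i(v)=\frac{\alpha_i(v)-\beta_i(v)}{\alpha_i(v)+\beta_i(v)}\in[-1,1],$$

and for $k=1,2$,

$$F_k=\sum_{i\in I_k}\ell_i(Y_i),\qquad V_k=\sum_{i\in I_k}\ell_i(Y_i)^2,\qquad\delta_k=\sum_{i\in I_k}\sum_{v=0}^1\frac{\{\alpha_i(v)-\beta_i(v)\}^2}{\alpha_i(v)+\beta_i(v)}.$$

The summands of $F_1$ are increasing and those of $F_2$ are decreasing. Since $(\alpha-\beta)^2/(\alpha+\beta)\ge(\sqrt\alpha-\sqrt\beta)^2$, the number $\delta=\min(\delta_1,\delta_2)$ is at least $c\,\Gamma(x^a,x^b)$. We may assume $\delta\ge C(K_a+K_b+1)$ with $C$ large, and must show that $\delta\lesssim L$.

The means of $F_k$ under $\Pi_{x^a}$ and $\Pi_{x^b}$ are $\delta_k/2$ and $-\delta_k/2$. The two means of $V_k$ add to $\delta_k$, so under either distribution $F_k$ and $V_k$ have variance at most $\delta_k$. Define

$$A_\pm=\{\pm F_k\ge\delta_k/4\text{ and }V_k\le2\delta_k,\ k=1,2\}.$$

By Bernstein's inequality, $\Pi_{x^a}(A_+^c)$ and $\Pi_{x^b}(A_-^c)$ are at most $4e^{-c\delta}$. By (7), $P^a(A_+)$ and $P^b(A_-)$ are at least $1/2$. Hence $P(A_\pm)\ge n^{-10}/2$.

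Assign each item to $B$ or $T$ by a fair coin, and use superscripts for sums restricted to these sets. Call a pattern *exceptional* if, for some $k$,

$$V_k^B\le2\delta_k\quad\text{and}\quad|F_k^B-F_k^T|\ge\delta_k/16.$$

Fix a pattern and apply Hoeffding's inequality to the coins. If $V_k\le8\delta_k$, the second condition has probability at most $2e^{-c\delta_k}$. If $V_k>8\delta_k$, the first condition requires $V_k^T-V_k^B\ge V_k/2$. This has probability at most $e^{-V_k/8}$, because $\sum\ell_i^4\le V_k$. Averaging over patterns, we can fix a split for which the exceptional patterns have $P$-probability at most $\eta=4e^{-c\delta}$.

The events

$$E_\pm=\{\pm F_k^B\ge\delta_k/16\text{ and }V_k^B\le2\delta_k,\ k=1,2\}$$

depend only on $Y_B$. The functions $f=1\{F_1^T>0\}$ and $g=1\{F_2^T<0\}$ are nondecreasing in $Y_T$. Apart from exceptional patterns, $A_\pm\subset E_\pm$, and $(f,g)$ equals $(1,0)$ on $E_+$ and $(0,1)$ on $E_-$.

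With $E=E_+\cup E_-$, we therefore have $\pi_{10},\pi_{01}\ge n^{-10}/2-\eta$ and $\pi_{11},\pi_{00}\le\eta$. Inequality (8) forces $n^{-10}\le4\eta$, so $\delta\lesssim L$. □

**Lemma 7.** Let finitely many vectors $x^a\in[0,1]^n$ have weights $\mu_a\ge n^{-10}$ with sum at most 1. Suppose that $\Gamma(x^a,x^b)\le\rho_a+\rho_b$ for all $a,b$, where $\rho_a\ge0$. Then there are vectors $p^a$ forming a chain such that

$$\sum_a\mu_aD(x^a,p^a)\lesssim L\sum_a\mu_a\rho_a.$$

*Proof.* Give each pair one orientation $a\to b$ for which $D^+(x^a,x^b)\le\rho_a+\rho_b$, and put $a\to a$. Consider any nonempty set of indices, with total weight $W$ and weighted mean radius $\bar\rho$. Its subset $G=\{a:\rho_a\le2\bar\rho\}$ has weight $\mu(G)\ge W/2$.

For every set $S$, $\sum_{a,b\in S}\mu_a\mu_b1\{a\to b\}\ge\mu(S)^2/2$. So some member of any nonempty $S$ has successors of total weight at least $\mu(S)/2$. Consequently the members of $G$ whose successors in $G$ weigh less than $\mu(G)/4$ have total weight less than $\mu(G)/2$. The same holds for predecessors. Some pivot $e\in G$ thus has successors and predecessors that each weigh at least $W/8$. The sets $\{a\ne e:a\to e\}$ and $\{a\ne e:e\to a\}$ each weigh at most $7W/8$.

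Construct chains $q^a$ for these two sets recursively. Put $p^e=x^e$, put $p^a=q^a\wedge x^e$ on the first set, and put $p^a=q^a\vee x^e$ on the second. The result is a chain. For real numbers, $|\min(q,t)-x|\le\max\{|q-x|,(x-t)_+\}$. Applying this in the coordinates $\varphi$, and its mirror image on the second set, gives

$$D(x^a,p^a)\le D(x^a,q^a)+\rho_a+\rho_e.$$

Since $\rho_e\le2\bar\rho$, this step adds at most $3\sum\mu_a\rho_a$ to the weighted error, the sum being over the current set. The sets at any one depth are disjoint, and there are $O(L)$ depths because every weight is at least $n^{-10}$. □

*Proof of Theorem 1(a).* Apply Lemmas 6 and 7 to the large classes, with $\rho_a=C(K_a+L)$. The other classes have total probability at most $9n^{-2}$. Assign all of them to one point of the chain, and then clip the chain. By (12),

$$\sum_a\mu_aD(x^a,p^a)\lesssim L^4. \tag{13}$$

List the classes in the order of the chain, and divide $(0,1)$ into consecutive intervals of lengths $\mu_a$. Let $a(\theta)$ be the class whose interval contains $\theta$. The curves $p(\theta)=p^{a(\theta)}$ are nondecreasing, and $P=\int P^{a(\theta)}d\theta$. For any curves $q$, convexity gives

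$$\mathrm{KL}(P\|Q_q)\le\int\mathrm{KL}(P^{a(\theta)}\|\Pi_{q(\theta)})\,d\theta=\sum_a\mu_aK_a+\sum_i\int\mathrm{kl}(x_i^{a(\theta)}\|q_i(\theta))\,d\theta.$$

If each $q_i$ lies between $p_i$ and $1/2$, then Lemma 1, (12), and (13) bound the right side by

$$C\Big\{L^5+\sum_i\int d(p_i,q_i)\,d\theta\Big\}. \tag{14}$$

Taking $q=p$ proves the first assertion.

For any distribution, the average entropy of $k$ items is at least $k/n$ times the full entropy, because the sequence $h_k$ is nonincreasing. Cross entropy against a product distribution is additive over items. The average of $\mathrm{KL}(P_A^a\|(\Pi_{p^a})_A)$ is therefore at most $(k/n)\mathrm{KL}(P^a\|\Pi_{p^a})$. Averaging over $a$ and using convexity proves the second assertion. □

*Proof of Theorem 2.* By convexity and the chain rule, for every $Q\in\mathcal Q$,

$$E\,\mathrm{KL}(P\|\hat P)\le\frac1{J+1}\mathrm{KL}\Big(P^{\otimes(J+1)}\Big\|\frac1{|\mathcal Q|}\sum_{Q'\in\mathcal Q}Q'^{\otimes(J+1)}\Big)\le\mathrm{KL}(P\|Q)+\frac{\log|\mathcal Q|}{J+1}.$$

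The last term is at most $CnJ^{-2/3}$. If $P=Q_p\in\mathcal M_n$, choose $q$ by (4). Convexity and the first part of Lemma 1 give $\mathrm{KL}(P\|Q_q)\lesssim n\varepsilon^2=nJ^{-2/3}$. If $P\in\mathcal C_n$, apply (4) to the curves constructed in the preceding proof and use (14). □

The lower bounds require a supply of conditionally associated distributions. Write $s_i=2y_i-1$ and $Z=n^{-1/2}\sum_is_i$. Let $\Delta_i$ denote the change in a function as $s_i$ goes from $-1$ to $1$.

A positive distribution is MTP$_2$ if all mixed differences $\Delta_i\Delta_j$, $i\ne j$, of its logarithm are nonnegative. The FKG inequality states that nondecreasing functions have nonnegative covariance under an MTP$_2$ distribution (Fortuin, Kasteleyn, & Ginibre, 1971). In particular, reweighting such a distribution by a nondecreasing function cannot lower the mean of a nondecreasing function, and reweighting by a nonincreasing function cannot raise it.

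**Lemma 8.** Suppose that $|\Delta_i\Lambda|\le1/(10\sqrt n)$ and $\Delta_i\Delta_j\Lambda\ge-1/(2n)$ everywhere, for all $i\ne j$. Then $P(s)\propto\exp\{Z^2/8+\Lambda(s)\}$ belongs to $\mathcal C_n$.

*Proof.* Fix $A,f,g,E$ as in (3). Let $z$ be the pattern outside $A$, and put $u=\sum_{i\in A}s_i$, $v=\sum_{i\notin A}s_i$, and $\delta=1/(20\sqrt n)$. Introduce a real variable $\xi$ whose joint density with $s$ is proportional to

$$\exp\Big\{\frac{v^2}{8n}+\frac{u^2}{16n}+\xi u+\Lambda(s)-4n\Big(\xi-\frac v{4n}\Big)^2\Big\}.$$

Integrating out $\xi$ returns $P$. Given $(\xi,z)$, the distribution on $A$ is proportional to $\exp\{u^2/(16n)+\xi u+\Lambda\}$. It is MTP$_2$, because $\Delta_i\Delta_j\{u^2/(16n)\}=1/(2n)$. By FKG it is enough to prove $\mathrm{Cov}(F,G\mid E)\ge0$, where $F=E[f\mid\xi,z]$ and $G=E[g\mid\xi,z]$.

Let $F_0(\xi)$ be the mean of $f$ under the distribution proportional to $\exp\{u^2/(16n)+\xi u\}$. It is continuous and nondecreasing. Since $\Lambda+\delta u$ is nondecreasing in $s_A$ and $\Lambda-\delta u$ is nonincreasing,

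$$F_0(\xi-\delta)\le F\le F_0(\xi+\delta).$$

For any threshold $\alpha$ there is thus $t_1\in[-\infty,\infty]$ such that $F>\alpha$ when $\xi>t_1+\delta$, and $F\le\alpha$ when $\xi\le t_1-\delta$. Define $t_2$ in the same way for $G$ and a threshold $\alpha'$. The covariance of $F$ and $G$ is the integral over $(\alpha,\alpha')$ of the covariance of $1\{F>\alpha\}$ and $1\{G>\alpha'\}$. It therefore suffices to verify (8) for these indicators.

There is nothing to prove unless both discordant cells have positive probability. In that case $t_1$ and $t_2$ are finite and $|t_1-t_2|<2\delta$. Let $W$ be the interval of length $4\delta$ centered at $(t_1+t_2)/2$. Both indicators equal 1 when $\xi$ is to the right of $W$, and both equal 0 when it is to the left.

Let $\nu$ be the density of $\xi$ given $E$. The function $e^{4n\xi^2}\nu(\xi)$ is a positive combination of exponentials and hence is log-convex. Thus $\{\nu(\xi-t)\nu(\xi+t)\}^{1/2}\ge e^{-4nt^2}\nu(\xi)$. Using $t=4\delta$ and $t=8\delta$, the Cauchy–Schwarz inequality gives

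$$\{\nu(\text{left of }W)\,\nu(\text{right of }W)\}^{1/2}\ge(e^{-0.16}+e^{-0.64})\,\nu(W)\ge\nu(W).$$

Each discordant cell has conditional probability at most $\nu(W)$, which proves (8). □

Let $P_0$ be the distribution in Lemma 8 with $\Lambda=0$. Under the uniform distribution $U$ we have $Ee^{\lambda Z^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. Taking $\lambda=1/8$ and $\lambda=1/4$ shows that, for every event $E$,

$$\tfrac12U(E)\le P_0(E)\le2\sqrt{U(E)}. \tag{15}$$

*Proof of Theorem 1(b).* Put $X=n^{-1/2}\sum_i(-1)^is_i$ and $\Lambda=(\cos X)/20$. By Lemma 8, the resulting distribution $P^{(n)}$ belongs to $\mathcal C_n$. By symmetry every item has mean $1/2$. Under $U$ the pair $(Z,X)$ tends to independent standard normal variables, and $\exp(Z^2/8+\Lambda)$ has bounded second moment. Under $P^{(n)}$, therefore, $Z$ is bounded in probability and $X$ has a limiting density proportional to $\exp\{-x^2/2+(\cos x)/20\}$. This density exceeds $(2\pi)^{-1/2}$ at zero.

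Suppose that along a subsequence there are monotone models whose total variation distance from $P^{(n)}$ tends to zero. Under these models $\mathrm{Var}(Z\mid\Theta)\le1$, so $m(\Theta)=E[Z\mid\Theta]$ is bounded in probability. For an independent copy $\Theta'$, monotonicity gives

$$\frac1n\sum_i|p_i(\Theta)-p_i(\Theta')|=\frac{|m(\Theta)-m(\Theta')|}{2\sqrt n}.$$

This quantity is at most 1 and tends to zero in probability, hence in mean. The item means tend uniformly to $1/2$, so $n^{-1}\sum_iE|p_i(\Theta)-1/2|\to0$. Thus $\mathrm{Var}(X\mid\Theta)\to1$ in probability. The Berry–Esseen theorem, applied given $\Theta$, bounds the probability of $|X|\le t$ by $2t(2\pi)^{-1/2}+o(1)$. For small fixed $t$ this contradicts the limit under $P^{(n)}$. □

*Proof of Theorem 3.* Each part bounds the average risk when the parameters are independent fair signs. If a fair sign $\sigma$ selects between data densities $q_+$ and $q_-$, then by (6),

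$$E\,\mathrm{Var}(\sigma\mid\text{data})=\int\frac{2q_+q_-}{q_++q_-}\ge\int\min(q_+,q_-)\ge\tfrac12e^{-\mathrm{KL}(q_+\|q_-)}. \tag{16}$$

*Parts (a) and (b).* Put

$$M=\max\{1,\lfloor\min(J^{1/3},\sqrt n/8)\rfloor\}\ \text{ in (a)},\qquad M=\lfloor\min(J^{1/3},n/2)\rfloor\ \text{ in (b)}.$$

Divide $(0,1)$ into $M$ equal cells. Let $\psi_l(\theta)$ equal $\sin^2(\pi M\theta)$ on cell $l$ and zero elsewhere. Put $\lambda=\sqrt{M/J}/(4\pi)\le1/(4\pi M)$. The first $\lceil n/2\rceil$ items are anchors, and the others have curves

$$p_i(\theta)=\frac14+\frac\theta2+\lambda\sum_l\sigma_{il}\psi_l(\theta).$$

These curves satisfy B1. In (a) every anchor has the curve $1/4+\theta/2$. In (b), $M-1$ anchors have the curves $1\{\theta>l/M\}$ and the rest are constant.

The anchors provide a guess $\hat l$ of the cell containing $\Theta$ such that

$$E\,\psi_{\hat l}(\Theta)\ge1/8. \tag{17}$$

In (b), or if $M=1$, the cell is known. Otherwise, twice the anchor proportion correct minus $1/2$ is unbiased for $\Theta$, with conditional variance at most $2/n$. By Chebyshev's inequality its error is below $1/(4M)$ with conditional probability at least $1/2$. Since $\psi_l\ge1/2$ on the middle half of cell $l$, (17) follows.

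Let $(\Theta,Y)$ be a new examinee. Let $u_i$ and $\hat u_i$ be the probabilities that $Y_i=1$ given $Y_{<i}$, under the true distribution and under an arbitrary estimate. By the chain rule and (6), the average risk is at least $2\sum_iE(u_i-\hat u_i)^2$. For an item that is not an anchor,

$$u_i=u_i^0+\lambda\sum_l\sigma_{il}w_l,\qquad w_l=E[\psi_l(\Theta)\mid Y_{<i},\sigma].$$

Here $u_i^0$ and $w_l$ depend only on $Y_{<i}$ and the signs of earlier items. By (17), $E\sum_lw_l^2\ge Ew_{\hat l}^2\ge1/64$.

Condition on the sample, the abilities of the sampled examinees, $Y_{<i}$, and the signs of all items other than $i$. The signs $\sigma_{il}$ are then independent. Their conditional variances depend only on the sampled abilities and the sampled responses to item $i$, and so are independent of the $w_l$. Reversing one sign changes the distribution of those data by a divergence of at most $22J\lambda^2/M\le1$. By (16), $E(u_i-\hat u_i)^2\ge c\lambda^2$. The average risk is thus at least $cn\lambda^2\asymp nM/J$, which proves (a) and (b).

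*Parts (c) and (d).* Let $b_e$ be functions with disjoint supports such that $|b_e|\le1$, $E_0b_e=0$, and $P_0(b_e\ne0)\lesssim1/J$. For $\lambda\le1/2$ put

$$P_\sigma=P_0\Big(1+\lambda\sum_e\sigma_eb_e\Big).$$

The average risk is minimized by the posterior mean distribution $P_{\bar\sigma}$, where $\bar\sigma=E[\sigma\mid\text{data}]$. All densities relative to $P_0$ lie in $[1/2,3/2]$. By (6),

$$\mathrm{KL}(P_\sigma\|P_{\bar\sigma})\ge c\lambda^2\sum_e(\sigma_e-\bar\sigma_e)^2E_0b_e^2.$$

Reversing one sign changes the distribution of the sample by a bounded divergence. Applying (16) with the other signs known, we obtain

$$\text{average risk}\ \ge\ c\lambda^2\sum_eE_0b_e^2. \tag{18}$$

Put $k=2\lceil\log_2J\rceil$. The restriction on $J$ ensures $n\ge16k^3$.

For (c), take $k$ disjoint blocks of $m=\lfloor n/k\rfloor$ items. Let $X_t$ be the sum of the $s_i$ in block $t$, divided by $\sqrt m$. Fix an even, twice continuously differentiable function $\chi$ with values in $[0,1]$ that vanishes on $[-1/8,1/8]$ and equals 1 outside $(-1/4,1/4)$. For $e\in\{-1,1\}^k$ with $e_1=1$, put

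$$b_e=\big(1\{\operatorname{sign}X=e\}-1\{\operatorname{sign}X=-e\}\big)\prod_{t=1}^k\chi(kX_t).$$

These functions are odd, so $E_0b_e=0$. By (15), $P_0(b_e\ne0)\lesssim2^{-k/2}\le1/J$. Under $U$, each value of $X_t$ has probability at most $m^{-1/2}$, so

$$U\{|X_t|<1/(4k)\}\le\frac1{4k}+\frac1{\sqrt m}\le\frac1{2k}.$$

With (15), this gives $\sum_eE_0b_e^2\ge1/4$.

As a function of $X$, $\Lambda=\log(1+\lambda\sum_e\sigma_eb_e)$ is twice continuously differentiable. Its first and second partial derivatives are bounded by $C\lambda k$ and $C\lambda k^2$. Hence

$$|\Delta_i\Lambda|\lesssim\lambda k^{3/2}/\sqrt n,\qquad|\Delta_i\Delta_j\Lambda|\lesssim\lambda k^3/n.$$

For $\lambda=ck^{-3}$ with $c$ small, Lemma 8 places every $P_\sigma$ in $\mathcal C_n$. Inequality (18) proves (c).

For (d), first consider $k$ items, with $P_0$ defined for that length. Take $b_e=1\{s=e\}-1\{s=-e\}$ and $\lambda=1/(8k)$. The conditions for (18) again follow from symmetry and (15). The mixed differences of $\log P_0$ equal $1/k$, and the perturbation changes them by at most $8\lambda$. So every $P_\sigma$ is MTP$_2$, and (18) gives average risk at least $ck^{-2}$.

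Now take $\lfloor n/k\rfloor$ independent blocks of this kind with independent signs, and let the remaining items be fair coins. The product is MTP$_2$. The posterior mean distribution is a product over blocks, so the risks add to at least $cn/k^3$. □

*Proof of Theorem 4.* Sufficiency follows from Theorem 2 and (6). For necessity it is enough to rule out total variation consistency over $\mathcal S_n$.

Suppose that $J_n\le Nn^{3/2}$ along a subsequence, with $N\ge1$ fixed. Extra examinees can be ignored, so we may take $J=\lceil Nn^{3/2}\rceil$. In the family used for Theorem 3(a), every estimator has average Kullback–Leibler risk at least $c/N$. Also $n\lambda^2\lesssim1$. The chi-square divergence between any two members is therefore at most $(1+22\lambda^2)^n-1\lesssim1$, as is seen by treating $\Theta$ as observed.

Since $t\log t-t+1\lesssim|t-1|^{3/2}$ for $t\ge0$, the Cauchy–Schwarz inequality gives $\mathrm{KL}\lesssim\sqrt{\mathrm{TV}}$ between members of the family. Replacing an estimate by the nearest member at most doubles its total variation error. A uniformly consistent estimator in total variation would thus give Kullback–Leibler risk tending to zero on the family, a contradiction. □

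It remains to justify the remark in B1. The only condition of Douglas (1997) that is not immediate is his bound on the histogram of the total score $S$. Let $S_{-i}$ be the score without item $i$. For every $i$, $P(S=k\mid\theta)\le P(S_{-i}\in\{k-1,k\}\mid\theta)$. Also

$$\frac{d}{d\theta}P(S\ge k\mid\theta)=\sum_ip_i'(\theta)P(S_{-i}=k-1\mid\theta).$$

Summing over $i$, using $p_i'\ge1/4$, and integrating gives $nP(S=k)\le8$, as required.
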